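# The Price of Last Checkpoints over Block-Cyclic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parallel SGD over block-cyclic data, with $N$ clients, $C$ cycles, $M$ blocks per cycle, and $K$ iterations per block. Existing guarantees compare one predictor per block with the best single model, and they form each predictor by averaging over all cycles. We ask what is lost if each block simply keeps its last checkpoint. For convex $L$-smooth losses, learning rate $\gamma$, and noiseless updates, the worst-case error grows by the factor
$$\min\{C,\ 1+\gamma LMK,\ M^2\},$$
up to logarithms on the last term. Thus the price is essentially quadratic in the number of blocks when training is long, and it does not depend on any measure of heterogeneity. The lower bound holds in five dimensions and also applies to exponentially weighted averages. With gradient noise and local steps, last checkpoints retain the $\tilde O(1/\sqrt{NT})$ rate for every fixed $M$, without strong convexity.

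## 1 Introduction

In federated learning, the data available for training often change with the time of day. The block-cyclic model describes this by repeating $M$ data distributions in a fixed order. Eichner et al. (2019) showed that a single good model can be slow to learn from such data. They also showed that one SGD chain, averaged separately over each block, competes with the best single model at the i.i.d. rate. Ding et al. (2020) extended this approach to $N$ clients with local steps. Their algorithm, MM-PSGD, has a stated rate of $O(1/\sqrt{NT})$ after $T$ iterations, independent of $M$.

The predictor that Ding et al. analyze differs from the one they run. Their theorem concerns uniform averages. Their experiments use exponential weights with base $1/2$, because newer models performed better. With 200 rounds per block, virtually all of that weight falls on the end of the block's last visit. This raises a question: *do the last checkpoints of the blocks compete with the best single model, and is their rate still independent of $M$?*

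Existing last-iterate results do not answer it. Shamir and Zhang (2013), Garrigos et al. (2025), and Schliserman and Koren (2026) use i.i.d. samples, and Chen and Zhang (2026) use random reshuffling. For a fixed order, Cai and Diakonikolas (2024) and Liu and Zhou (2024) bound the overall loss of one final model. In our notation, their smooth bounds need $\gamma=O(1/(LMK))$ and contain a heterogeneity term. Results on cyclic forgetting (Evron et al., 2022, 2023; Jeong et al., 2023) assume a solution common to all blocks. For long, conflicting blocks, the best earlier guarantee we know comes from restricting the argument of Eichner et al. to the last cycle, which loses a factor of $C$.

Two effects determine the answer: (1) **local gain:** by moving within a block, the model fits that block better; and (2) **circulation:** the same movement can carry the model around a slow loop spanning many cycles, so training may stop at a bad phase. Averaging over all cycles cancels the circulation. A last checkpoint has only its local gain to offset it, and we compute the balance between the two.

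Our contributions are as follows. (1) We bound the noiseless price of last checkpoints by $\min\{C,1+\gamma LMK,\tilde O(M^2)\}$. (2) We match this up to logarithms, and more generally determine the best price of averaging over the last $W$ cycles. (3) We extend the upper bound to stochastic gradients and local steps, with a polynomial factor in $M$ on the noise term. With a fixed modulus of strong convexity, the dependence on $M$ disappears under the parameters of Ding et al.

## 2 Preliminaries

Client $i$ has loss $F_m^i$ on $\mathbb R^d$ in block $m$. Let
$$F_m=\frac1N\sum_{i=1}^N F_m^i,\qquad F=\frac1M\sum_{m=1}^M F_m .$$
A cycle has $P=MK$ iterations, and $T=CP$. All clients start from one deterministic point and take SGD steps of size $\gamma$ on their current losses. Their models $x_t^i$ are replaced by the average $\bar x_t$ every $I$ iterations, where $I$ divides $K$. Throughout, $\lambda:=\gamma L\le1/2$. The error of predictors $\tilde x_1,\dots,\tilde x_M$ is
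$$\mathrm{Err}=\frac1M\sum_{m=1}^M\mathbb E F_m(\tilde x_m)-\min F .$$

**Assumption 1 (Convexity and Smoothness).** Each $F_m^i$ is convex and $L$-smooth.

**Assumption 2 (Bounded Variance).** Given the past, the stochastic gradients are unbiased, independent across clients, and of variance at most $\sigma^2$.

**Assumption 3 (Bounded Models).** $F$ has a minimizer with $\|x^*\|\le B$, and $\mathbb E\|\bar x_t\|^2\le B^2$ for $0\le t\le T$.

Assumption 3 is the boundedness assumption of Ding et al., imposed only along the run. We combine gradient noise and client drift into
$$\nu=\frac{\gamma\sigma^2}{N}+L\max_t\frac1N\sum_{i=1}^N\mathbb E\|x_t^i-\bar x_t\|^2 ,$$
and call the run *noiseless* if $\nu=0$.

If the stochastic gradients along the run have second moment at most $G^2$, each client stays within mean-square distance $\gamma^2I^2G^2$ of the last common model. Hence $\nu\le\gamma\sigma^2/N+L\gamma^2I^2G^2$. The parameters of Ding et al. are
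$$\gamma=\frac{\sqrt N}{L\sqrt T},\qquad I\le\frac{T^{1/4}}{N^{3/4}},\tag{1}$$
and they make both $B^2/(\gamma T)$ and $\nu$ of order $1/\sqrt{NT}$. We call the factor multiplying $B^2/(\gamma T)$ in an error bound its *price*.

Constants in $O(\cdot)$ are absolute unless stated otherwise. With $H_K=\sum_{k\le K}1/k$, put
$$\Gamma=MH_K,\qquad \Lambda=\Gamma\log_2(2C)=\tilde O(M).$$

## 3 Algorithm Design

We keep the training process of MM-PSGD and change only its output.

### 3.1 Last-Checkpoint Parallel SGD

In **LC-PSGD**, the server overwrites $\tilde x_m$ with the global model whenever block $m$ ends. Therefore
$$\tilde x_m=\bar x_{(C-1)P+mK}.$$

### 3.2 Window-Averaged Parallel SGD

In **WA-PSGD**, $\tilde x_m$ is the mean of the $WK$ models $\bar x_t$ produced by block $m$ in the last $W$ cycles. Clients can supply it by sending sums of their local iterates. This is the rule of Eichner et al. restricted to a window. Summing inequality (9) below with comparator $x^*$ and applying Jensen's inequality gives
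$$\mathrm{Err}\le\frac{2B^2}{\gamma T}\cdot\frac CW+\nu.\tag{2}$$
In particular, averaging over all cycles has constant price.

## 4 Convergence Analysis

### 4.1 Convergence of LC-PSGD without Noise

**Theorem 1.** *Under Assumptions 1–3, a noiseless run of LC-PSGD satisfies*
$$\mathrm{Err}\le O\!\left(\frac{B^2}{\gamma T}\min\{C,\ 1+\gamma LMK,\ \Lambda^2\}\right).$$

**Proof of Theorem 1.** The lemmas are proved in Appendix A.

We first introduce notation for one noiseless cycle. If step $j\in\{1,\dots,P\}$ is the $k(j)$-th step of block $m$, let $f_j=\gamma F_m$. Starting from $x_0=x$, define
$$g_j(x)=\nabla f_j(x_{j-1}),\qquad x_j=x_{j-1}-g_j(x),\qquad \mathcal Tx=x_P,\qquad Ax=x-\mathcal Tx .$$
For a sequence $g=(g_j)$, let
$$|g|^2=\sum_j k(j)\|g_j\|^2,\qquad \|g\|_1=\sum_j\|g_j\|\le\sqrt\Gamma\,|g|,$$
where the inequality is Cauchy–Schwarz. Finally, let
$$\begin{aligned}
\Psi(x)&=\gamma K\sum_m\big[F_m(x_{mK})-F_m(x^*)\big],\\
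\Phi(x)&=\sum_j\big[f_j(x_{j-1})-\tfrac12\|g_j(x)\|^2-f_j(x^*)\big],\\
\delta(x,y)&=\sum_j\langle g_j(x)-g_j(y),\,x_{j-1}-y_{j-1}\rangle .
\end{aligned}$$
If the last cycle starts at $x$, then $\mathrm{Err}=\Psi(x)/(\gamma P)$.

**Lemma 1 (Bounding the loss of one cycle).** *For all $x,y$,*
$$\Psi(x)\le\Phi(x)-\tfrac14|g(x)|^2,\qquad \Phi(x)\le\|Ax\|\,\|x-x^*\|,\tag{3}$$
$$\Phi(x)-\Phi(y)\le\|Ax\|\,\|x-y\|+\Gamma\,|g(x)|\,|g(x)-g(y)|,\tag{4}$$
$$0\le\delta(x,y)\le\|x-y\|^2-\|\mathcal Tx-\mathcal Ty\|^2\le2\|x-y\|\,\|Ax-Ay\|.\tag{5}$$

In (3), $|g(x)|^2/4$ is the local gain and $\|Ax\|$ measures circulation. The next lemma is what removes the polynomial dependence on $K$.

**Lemma 2 (Bounding the deviation between two cycles).** *For all $x,y$,*
$$|g(x)-g(y)|^2\le16\max\{|g(x)|,|g(y)|\}\sqrt{\delta(x,y)}.$$
*Consequently, $|g(x)|\le2|g(y)|+64\sqrt{\delta(x,y)}$.*

**Lemma 3 (Bounding the circulation by the final gain).** *Let $x^c=\mathcal T^cx^0$ for $0\le c\le k\le C$. Suppose these points have diameter at most $D$, and let $q=|g(x^{k-1})|$. For $c<k$,*
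$$\|Ax^c\|\le O\!\left(\min\left\{\frac{(1+\lambda P)D}{c+1},\ \frac{\Lambda^2D}{c+1}+\frac{\Lambda q}{\sqrt{c+1}}\right\}\right).$$

Apply Lemma 3 with $k=C$, $D=2B$, and $x=x^{C-1}$. By (3), $\Psi(x)\le2B\|Ax\|-q^2/4$. This is at most $4B^2$, and at most $O((1+\lambda P)B^2/C)$. It is also at most
$$O\!\left(\frac{\Lambda^2B^2}{C}+\frac{\Lambda Bq}{\sqrt C}\right)-\frac{q^2}4\le O\!\left(\frac{\Lambda^2B^2}{C}\right).$$
Dividing by $\gamma P=\gamma T/C$ proves the theorem. ∎

### 4.2 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $1/T\le\gamma L\le1/2$ and $1\le W\le C$. There is a noiseless instance in $\mathbb R^5$, with identical clients and strongly convex losses satisfying Assumptions 1–3, on which*
$$\mathrm{Err}\ge c_0\frac{B^2}{\gamma T}\min\left\{\frac CW,\ 1+\gamma LMK,\ M^2\right\}.$$
*This holds whenever each predictor is a convex combination of $\bar x_0,\dots,\bar x_T$ with weight at least $3/4$ on the last $W$ cycles.*

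By Theorem 1 and (2), the better of LC-PSGD and WA-PSGD attains this bound, up to logarithms on $M^2$.

The case $W=1$ covers last checkpoints. It also covers weights that halve with each round of age, provided a block has at least two rounds. Under (1), the condition $K>CMN$ of Ding et al. gives $\gamma LMK>MN$. So for $N\ge M$ and $C\ge M^2$, both predictors can have error $\Omega(M^2LB^2/\sqrt{NT})$. The modulus of strong convexity of this instance shrinks with $T$; Theorem 3(b) treats a fixed modulus.

**Proof of Theorem 2.** The lemmas are proved in Appendix B.

A slowly turning quadratic valley can rotate the model while barely contracting it. Such behavior is familiar from products of projections (Evron et al., 2022; Jeong et al., 2023). We add a clock coordinate, which consecutive blocks pull in opposite directions. The clock lets the valley keep turning inside a block, although the loss of that block is fixed.

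*Parameters.* We construct the scaled losses $\gamma F_m$ with $B=8$. Replacing a loss $f$ by $(B/8)^2f(8\,\cdot/B)$ gives the general case. Fix a sufficiently small absolute constant $\epsilon$. Constants in $O(\cdot)$ do not depend on $\epsilon$.

Let $\Pi=\min\{C/W,\lambda P,M^2\}$, and let $J$ be the largest even integer at most $\sqrt\Pi$. It suffices to prove $\gamma\,\mathrm{Err}=\Omega((1+\Pi)/T)$.

If $J<\epsilon^{-2}$, then $\Pi$ is bounded. Use $\|x\|^2/(4T)$ in every block and start from a unit vector. Every iterate is that vector times a number in $[1/2,1]$, so $\gamma\,\mathrm{Err}\ge1/(16T)$.

Otherwise, group the blocks of a cycle into $J$ *stages* of $K'=K\lfloor M/J\rfloor$ steps each. Then $JK'\ge P/2$. Leftover blocks get the zero loss, and we omit their steps when counting time. Set
$$n=\epsilon^2J^2,\qquad \omega=\frac1{JK'},\qquad T'=\frac C\omega,\qquad \kappa=n\omega,\qquad \alpha^2=\frac{\epsilon n}{C},\qquad \eta=\frac{\alpha^2}{1+\alpha^2},$$
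$$\beta=2\pi\eta\omega,\qquad \mu_0=\frac{\alpha^2\omega}{n},\qquad \rho=1-2^{-1/K'},\qquad \ell^2=\frac{\epsilon\alpha^2\omega}{\rho}.$$
These choices give
$$n\ge J\ge\epsilon^{-2},\qquad \frac1{2K'}\le\rho\le\frac1{K'}\le\kappa\le2\epsilon^2\lambda,\qquad \alpha^2\le\frac{\epsilon^3}{W},\qquad \frac\alpha J\le\ell\le\alpha.\tag{6}$$

*Losses.* Write $X=(u,v,\ell z)\in\mathbb C\times\mathbb C\times\mathbb R$. In stage $k=0,1,\dots$, define
$$\zeta=(-1)^kz,\qquad \phi=\frac\pi J(2k+1+\zeta),\qquad r=v-\alpha e^{\mathrm i\phi}u,$$
$$h_k(X)=\frac\kappa2|r|^2+\beta\operatorname{Re}u+\frac{\mu_0}2|u|^2+\frac{\rho\ell^2}2(\zeta-3)^2 .$$
Since $J$ is even, $h_{k+J}=h_k$. These functions need not be convex, but we use them only on
$$\mathcal U_k=\{X:\ |u|\le3,\ |r|\le80\alpha/n\}.$$

**Lemma 4 (Tracking the trajectory).** *Start from $z_0=-1$, $u_0=(\mathrm i+e^{\mathrm i\beta T'})/(1+\alpha^2)$, and $v_0=\alpha u_0$. Let $X_{t+1}=X_t-\nabla h_{\lfloor t/K'\rfloor}(X_t)$. For $t\le T'$,*
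$$X_t\in\mathcal U_{\lfloor t/K'\rfloor},\qquad |z_t|\le2,\qquad u_t=\mathrm i+e^{\mathrm i\beta(T'-t)}+O(\epsilon).$$

**Lemma 5 (Convexity along the trajectory).** *There is $L'=O(\kappa)$ such that, for $X,X'\in\mathcal U_k$,*
$$h_k(X')\ge h_k(X)+\langle\nabla h_k(X),X'-X\rangle+\frac{\|\nabla h_k(X')-\nabla h_k(X)\|^2}{2L'}.\tag{7}$$

We use Theorem 4 of Taylor et al. (2017): values and gradients on a finite set that satisfy (7) for all pairs extend to a convex $L'$-smooth function on the whole space. Apply it to the origin and all points at which a stage congruent to $k$ modulo $J$ evaluates a gradient. Give the resulting function $\hat h_k$ to the blocks of stage $k$. The trajectory is unchanged.

*Error.* In the last $W$ cycles, $\beta(T'-t)\le2\pi\eta W=O(\epsilon)$, so $\operatorname{Re}u_t\ge1-O(\epsilon)$. At all times, $\operatorname{Re}u_t\ge-1-O(\epsilon)$. Every admissible predictor $X$ therefore has $\operatorname{Re}u\ge1/2-O(\epsilon)$ and $|z|\le2$. Convexity and $\rho\ell^2\le\epsilon\beta$ give
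$$\hat h_k(X)-\hat h_k(0)\ge\langle\nabla h_k(0),X\rangle\ge\beta\operatorname{Re}u-3\rho\ell^2|z|\ge\beta/4 .$$
Comparing with the single model $0$, and using $J^2\ge\Pi/4$, we get
$$\gamma\,\mathrm{Err}\ge\frac{JK'}{P}\cdot\frac\beta4\ge\frac{\alpha^2}{P}\ge\frac{\epsilon^3\Pi}{4T}.$$

*Assumptions.* Add $\frac\kappa2(\|X\|-4)_+^2$ to every block. This term vanishes on a ball containing the trajectory. The clock components of the vectors $\nabla h_k(0)$ cancel over a cycle, so the average gradient at $0$ has norm at most $\beta\le\kappa$. Hence the average loss exceeds its value at $0$ whenever $\|X\|>8$.

Finally, add $\frac{\mu'}2\|X\|^2$ to every block, which preserves this property. By continuity, for small $\mu'>0$ the trajectory stays in the ball of radius $8$, and the error bound drops by at most half. The smoothness constant is $O(\kappa)+\mu'\le\lambda$ by (6). ∎

### 4.3 Convergence of LC-PSGD with Noise and Local Steps

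**Theorem 3.** *Under Assumptions 1–3, LC-PSGD has the following guarantees.*

*(a) Without further assumptions,*
$$\mathrm{Err}\le O\!\left(\Lambda^2\frac{B^2}{\gamma T}+\Lambda^{15}\nu\right).$$

*(b) If each $F_m^i$ is $\mu$-strongly convex, then, with $B_1=B+\sqrt{2\nu/\mu}$,*
$$\mathrm{Err}\le\frac{4B_1^2}{\gamma P}e^{-\gamma\mu(T-P)}+\left(L+\frac8{\gamma K}\right)\frac\nu\mu .$$

Under (1) and bounded gradient moments, part (a) gives $\tilde O(1/\sqrt{NT})$ for every fixed $M$. If also $K>CMN$, then $\gamma LK>1$. Treating $C=1$ and $C\ge2$ separately, part (b) then gives
$$\mathrm{Err}\le O\!\left(\frac L\mu\left(\frac{B_1^2}{\gamma T}+\nu\right)\right).$$
For fixed $\mu$, this is the $M$-independent rate that Ding et al. state for uniform averages.

**Proof of Theorem 3.** The lemmas are proved in Appendix C.

**Lemma 6 (Bounding the effect of one noisy iteration).** *Let $f=\gamma F_m$ be the current loss, let $y$ be determined by the past, and let $y^+=y-\nabla f(y)$. With $\mu=0$ allowed,*
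$$\mathbb E\|\bar x_{t+1}-y^+\|^2\le(1-\gamma\mu/2)\,\mathbb E\|\bar x_t-y\|^2+\gamma\nu,\tag{8}$$
$$\mathbb E[f(\bar x_{t+1})-f(y)]\le\tfrac12\mathbb E\big[\|\bar x_t-y\|^2-\|\bar x_{t+1}-y\|^2\big]+\gamma\nu.\tag{9}$$

**Lemma 7 (Bounding the noise of the last cycle).** *Let $y$ be determined when the last cycle begins. Suppose each iterate of that cycle has mean-square distance at most $r^2$ from the corresponding noiseless iterate started at $y$. Then*
$$\gamma P\,\mathrm{Err}\le\mathbb E\big[\Phi(y)-\tfrac18|g(y)|^2\big]+\min\big\{(4M+\lambda P/2)r^2,\ 64Mr^2+PH_K\gamma\nu\big\}.$$

**Lemma 8 (Bounding the noise of earlier cycles).** *For $y=\bar x_{T-P}$,*
$$\mathbb E\big[\Phi(y)-\tfrac18|g(y)|^2\big]\le O\big(\Lambda^2B^2/C+\Lambda^{15}P\gamma\nu\big).$$

For (a), take $y=\bar x_{T-P}$. By (8), we may use $r^2=P\gamma\nu$. Combine Lemma 8 with the second bound in Lemma 7.

For (b), take $y=\mathcal T^{C-1}\bar x_0$. By (8), we may use $r^2=2\nu/\mu$, and the noiseless trajectory stays in the ball of radius $B_1$. Each gradient step contracts distances by $1-\gamma\mu$, so $\|Ay\|\le2B_1e^{-\gamma\mu(T-P)}$. Now use (3) and the first bound in Lemma 7. ∎

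## 5 Conclusion

We examined the gap between the averaged predictors in the theory of block-cyclic training and the recent checkpoints used in its experiments. For noiseless convex training, the best price of averaging over the last $W$ cycles is $\tilde\Theta(\min\{C/W,1+\gamma LMK,M^2\})$, and last checkpoints attain it for $W=1$. Their linear speedup survives gradient noise and local steps. We have not determined the exact logarithmic factors, and we do not claim that the exponent $15$ on the noise term is tight.

## Appendix A. Proof of Theorem 1

Let $f$ be convex and $\lambda$-smooth, with $\lambda\le1/2$. We use cocoercivity,
$$\|\nabla f(p)-\nabla f(p')\|^2\le\lambda\langle\nabla f(p)-\nabla f(p'),p-p'\rangle .$$
It makes $p\mapsto p^+=p-\nabla f(p)$ nonexpansive, so gradient norms do not increase within a block. The function $f$ also satisfies (7) with $L'=1$. Writing $\varphi(p)=f(p)-\frac12\|\nabla f(p)\|^2$, that inequality becomes
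$$\varphi(p')\ge\varphi(p)+\langle\nabla f(p),p'^+-p^+\rangle.\tag{10}$$

**Proof of Lemma 1.** Within a block, $f(x_k)\le f(x_{k-1})-\frac34\|g_k\|^2$. Hence
$$Kf(x_K)\le\sum_{k=1}^Kf(x_{k-1})-\frac34\sum_{k=1}^Kk\|g_k\|^2 .$$
Summing over blocks gives the first part of (3). By convexity, the $j$-th term of $\Phi$ is at most $\frac12(\|x_{j-1}-x^*\|^2-\|x_j-x^*\|^2)$. These terms sum to at most $\langle Ax,x-x^*\rangle$, which gives the second part.

By (10), $\Phi(x)-\Phi(y)\le\sum_j\langle g_j(x),x_j-y_j\rangle$. We also have $\sum_jg_j(x)=Ax$ and
$$\|(x_j-y_j)-(x-y)\|\le\|g(x)-g(y)\|_1.\tag{11}$$
Together these give (4). Finally,
$$\|x-y\|^2-\|\mathcal Tx-\mathcal Ty\|^2=2\delta(x,y)-\sum_j\|g_j(x)-g_j(y)\|^2\ge\delta(x,y)\ge0 ,$$
and the left side is at most $2\langle x-y,Ax-Ay\rangle$. This gives (5). ∎

**Proof of Lemma 2.** Consider one block, with loss $f$ and trajectories $x_k,y_k$. Continue both beyond step $K$ with the same loss. Put
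$$g_k=\nabla f(x_{k-1}),\quad g'_k=\nabla f(y_{k-1}),\quad e_k=\langle g_k-g_k',x_{k-1}-y_{k-1}\rangle,\quad s_k=\|g_k\|^2+\|g'_k\|^2 .$$
Let $\varphi_k=\varphi(x_{k-1})$ and $\varphi'_k=\varphi(y_{k-1})$. For an integer $\tau\ge1$, sums over $l$ below run from $k+1$ to $k+\tau$. Inequality (10) gives
$$\begin{aligned}
\varphi_{l-1}&\ge\varphi_l+\|g_l\|^2,\\
\varphi_{k+\tau}&\ge\varphi'_k+\langle g'_k,x_k-y_k\rangle-\textstyle\sum_l\langle g'_k,g_l\rangle,\\
\varphi'_k&\ge\varphi_k-\langle g_k,x_k-y_k\rangle .
\end{aligned}$$
Adding these, with the first taken for each $l$, yields
$$\sum_l\big(\|g_l\|^2-\langle g_k',g_l\rangle\big)\le\langle g_k-g_k',x_k-y_k\rangle\le e_k .$$
It follows that
$$\sum_l\|g_l-g'_k\|^2\le2e_k+\sum_l\big(\|g'_k\|^2-\|g_l\|^2\big).$$

Add this inequality for the four pairs of trajectories $(x,y),(y,x),(x,x),(y,y)$. For any vector $w$, we have $\|w-g_k\|^2+\|w-g_k'\|^2\ge\frac12\|g_k-g_k'\|^2$. Since $s_l$ is nonincreasing, we obtain $\tau\|g_k-g'_k\|^2\le4e_k+2\tau(s_k-s_{k+\tau})$. Therefore
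$$\|g_k-g_k'\|^2\le\frac{8e_k}{\tau+1}+2(s_k-s_{k+\tau}).\tag{12}$$
This also holds for $\tau=0$, by cocoercivity. It remains valid for $k\le K$ if we reset $s_l=0$ for $l>K$.

Fix $\theta>0$ and use $\tau_k=\lfloor\theta k\rfloor$. If $k\le l<k+\tau_k$, then $1\le l+1-k\le\theta l$. Thus at most $\theta l$ indices $k$ qualify for a given $l$, and
$$\sum_{k\le K}k(s_k-s_{k+\tau_k})\le\theta\sum_{l\le K}l^2(s_l-s_{l+1})\le2\theta\sum_{l\le K}ls_l .$$
Multiply (12) by $k$ and sum over steps and blocks:
$$|g(x)-g(y)|^2\le\frac8\theta\,\delta(x,y)+4\theta\big(|g(x)|^2+|g(y)|^2\big).$$
Optimizing over $\theta$ gives the first claim. If $|g(x)|>2|g(y)|$, that claim implies $|g(x)|^2/4\le16|g(x)|\sqrt{\delta(x,y)}$, which gives the second. ∎

**Proof of Lemma 3.** The first step is a three-point inequality of the kind used for angle-bounded operators (Baillon and Haddad, 1977). For linear maps, decay of displacements at rate $1/c$ is known as the Ritt property (see Badea and Seifert, 2016).

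*Step 1: three points.* Let
$$\mathcal B(x,y)=\sum_j\big[f_j(x_{j-1})-f_j(y_{j-1})-\langle g_j(y),x_{j-1}-y_{j-1}\rangle\big].$$
Then $\mathcal B\ge0$ and $\mathcal B(x,y)+\mathcal B(y,x)=\delta(x,y)$. Expanding the definition gives
$$\sum_j\langle g_j(y)-g_j(w),y_{j-1}-x_{j-1}\rangle=\mathcal B(x,y)+\mathcal B(y,w)-\mathcal B(x,w).$$
Put $Z(x,y)=\delta(x,y)+\frac12\|g(x)-g(y)\|_1^2$. By (11),
$$\langle Ay-Aw,y-x\rangle\le Z(w,y)+Z(y,x).$$
Define $R(b,c)=\langle Ax^b,x^b-x^c\rangle$, so that $R(c,c+1)=\|Ax^c\|^2$. Taking $(w,y,x)=(x^b,x^e,x^c)$ gives
$$R(b,e)+R(e,c)\le R(b,c)+Z(x^b,x^e)+Z(x^e,x^c).\tag{13}$$

*Step 2: counting cycles of a given speed.* By (5), $\|Ax^c\|$ is nonincreasing. Fix $V>0$, and suppose that $\tau\ge1$ indices $c<k$ satisfy $V/2<\|Ax^c\|\le V$. They are consecutive. In this step, relabel them $0,\dots,\tau-1$.

Since $V<2D$, there is an integer power of two $S\in[8D/V,16D/V)$. Assume $\tau\ge2S$, since otherwise $\tau=O(D/V)$. For an offset $0\le o<\tau-S$, apply (13) along the binary subdivision of $[o,o+S]$. As $R(o,o+S)\le VD\le SV^2/8$, we obtain
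$$\frac{SV^2}8\le\sum_{s=1,2,4,\dots,S/2}\ \sum_{i=0}^{S/s-1}Z\big(x^{o+is},x^{o+(i+1)s}\big).\tag{14}$$

Now average over $o$. For fixed $i$ and $s$, the sum of the $\delta$ terms telescopes by (5) to at most $\|x^{is}-x^{(i+1)s}\|^2\le s^2V^2$. Their mean is thus at most $2s^2V^2/\tau$. We bound $Z$ in two ways.

First, Cauchy–Schwarz and cocoercivity give $Z\le(1+\lambda P)\delta$. Then (14) yields $\tau\le16(1+\lambda P)S$.

Second, let $Q$ be the largest $|g(x^c)|$ among these $\tau$ cycles. Lemma 2 gives $Z\le\delta+8\Gamma Q\sqrt\delta$. There are $\log_2S\le\Lambda/\Gamma$ scales, so (14) and Jensen's inequality yield
$$\frac18\le\frac{2S}\tau+\frac{12\Lambda Q}{V\sqrt\tau}.$$
Hence $\tau=O(S+\Lambda^2Q^2/V^2)$. By (5), the value of $\delta$ between any of these cycles and the final cycle is at most $4DV$. Lemma 2 therefore gives $Q\le2q+128\sqrt{DV}$. In all cases,
$$\tau\le O\!\left(\min\left\{\frac{(1+\lambda P)D}{V},\ \frac{\Lambda^2D}V+\frac{\Lambda^2q^2}{V^2}\right\}\right).$$

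*Step 3: summing over speeds.* Let $v=\|Ax^c\|>0$. Each of the cycles $0,\dots,c$ is counted at some $V=2^iv$ with $i\ge0$. Summing the geometric series gives both $c+1\le O((1+\lambda P)D/v)$ and $c+1\le O(\Lambda^2D/v+\Lambda^2q^2/v^2)$. Solving for $v$ proves the lemma. ∎

## Appendix B. Proof of Theorem 2

**Proof of Lemma 4.** We use induction. Assume that all iterates so far lie in their sets $\mathcal U_k$. We derive the estimates below up to the next iterate, with constants independent of time. The quantities $\phi_t$ and $r_t$ refer to stage $\lfloor t/K'\rfloor$.

*The clock.* On $\mathcal U_k$ we have $\kappa|r|=O(\alpha\omega)$. A gradient step therefore changes $\zeta$ by
$$\rho(3-\zeta)+O\!\left(\frac{\alpha^2\omega}{J\ell^2}\right)=\rho(3-\zeta)+O\!\left(\frac\rho{\epsilon J}\right).$$
Without the error term, $\zeta$ moves from $-1$ to $1$ in every stage. Denote this ideal clock by $z_t^0$ and its angle by $\phi_t^0$. Then $\phi^0$ is increasing, $\phi_0^0=0$, and $\phi^0_{t+K'}=\phi^0_t+2\pi/J$.

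Clock errors contract by $1-\rho$ at each step. Hence
$$|z_t-z_t^0|=O\!\left(\frac1{\epsilon J}\right)=O(\epsilon),\qquad |\phi_t-\phi_t^0|=O(\epsilon/n)\le\frac1{2n}.$$
Let $d_t=\phi_{t+1}-\phi_t$. Then $|d_t|\le5\pi\rho/J\le16\omega$, except that a change of stage may add up to $1/n$. By (6),
$$|d_t|=O(1/n),\qquad \sum_t|d_t|\le16C+CJ/n\le17C.\tag{15}$$

*The residual.* The other coordinates satisfy
$$u_{t+1}=u_t+\kappa\alpha e^{-\mathrm i\phi_t}r_t-\beta-\mu_0u_t,\qquad v_{t+1}=v_t-\kappa r_t .$$
Here $|\beta+\mu_0u_t|\le\omega$ and $|u_{t+1}|\le4$. Substitution gives
$$r_{t+1}=\big(1-\kappa(1+\alpha^2)\big)r_t+\alpha e^{\mathrm i\phi_t}(\beta+\mu_0u_t)-\alpha\big(e^{\mathrm i\phi_{t+1}}-e^{\mathrm i\phi_t}\big)u_{t+1}.$$
So $|r_{t+1}|\le(1-\kappa)|r_t|+\alpha\omega+4\alpha|d_t|$. We have $r_0=0$, and stage changes are $K'\ge1/\kappa$ steps apart. Therefore
$$|r_{t+1}|\le\frac{65\alpha\omega}\kappa+\frac{4\alpha}{n(1-e^{-1})}\le\frac{80\alpha}n .$$

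*The slow motion.* Let $s_t=u_t+\alpha e^{-\mathrm i\phi_t}v_t=(1+\alpha^2)u_t+\alpha e^{-\mathrm i\phi_t}r_t$. The updates give
$$s_{t+1}=s_t-\beta-\mu_0u_t+(e^{-\mathrm id_t}-1)\,\alpha e^{-\mathrm i\phi_t}v_{t+1}.$$
Now $\alpha e^{-\mathrm i\phi_t}v_{t+1}=\eta s_t+O(\alpha^2/n)$ and $1+\eta(e^{-\mathrm id}-1)=e^{-\mathrm i\eta d}+O(\eta d^2)$. Thus
$$s_{t+1}=e^{-\mathrm i\eta d_t}s_t-\beta+O\big(\mu_0+\alpha^2|d_t|/n\big).$$
By (15), the errors sum to $O(\alpha^2C/n)=O(\epsilon)$. Unroll the recursion and replace $\phi$ by $\phi^0$, which costs $O((1+\beta T')\eta/n)=O(\epsilon)$. This gives
$$s_t=e^{-\mathrm i\eta\phi^0_t}\Big(s_0-\beta\sum_{j=1}^te^{\mathrm i\eta\phi_j^0}\Big)+O(\epsilon).$$

Put $\vartheta=\beta K'=2\pi\eta/J=O(\epsilon)$. Stage $k$ contributes $we^{\mathrm ik\vartheta}$ to $\beta\sum_je^{\mathrm i\eta\phi_j^0}$, where $w=\vartheta(1+O(\vartheta))$ does not depend on $k$. An incomplete stage contributes $O(\vartheta)$. The geometric series therefore sums to $-\mathrm i(e^{\mathrm i\beta t}-1)+O(\vartheta)$.

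Since $|\eta\phi_t^0-\beta t|\le\vartheta$ and $s_0=\mathrm i+e^{\mathrm i\beta T'}$, we conclude that
$$s_t=\mathrm i+e^{\mathrm i\beta(T'-t)}+O(\epsilon).$$
Finally, $u_t=s_t+O(\alpha^2)$. In particular $|u_t|\le3$, which closes the induction. ∎

**Proof of Lemma 5.** Let $\mathcal N^2=\mu_0|u'-u|^2+\rho\ell^2(\zeta'-\zeta)^2$. The parameter choices give
$$|u'-u|\le\frac{\mathcal N}{\sqrt{\mu_0}},\qquad |\phi'-\phi|\le\frac{\pi\sqrt\epsilon}{n}\cdot\frac{\mathcal N}{\sqrt{\mu_0}} .$$
Let $\mathsf Dr$ be the Jacobian of $r$, and let $\xi=r'-r-\mathsf Dr(X)(X'-X)$. Then
$$h_k(X')-h_k(X)-\langle\nabla h_k(X),X'-X\rangle=\frac\kappa2|r'-r|^2+\frac{\mathcal N^2}2+\kappa\operatorname{Re}(\bar r\xi).$$
Since $|u|\le3$,
$$|\xi|\le\alpha\big(|\phi'-\phi|\,|u'-u|+\tfrac32|\phi'-\phi|^2\big)=O\!\left(\frac{\alpha\sqrt\epsilon\,\mathcal N^2}{n\mu_0}\right).$$
We have $\kappa|r|=O(\alpha\omega)$ and $n\mu_0=\alpha^2\omega$, so $\kappa|r||\xi|=O(\sqrt\epsilon)\mathcal N^2$. Thus
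$$h_k(X')-h_k(X)-\langle\nabla h_k(X),X'-X\rangle\ge\frac\kappa2|r'-r|^2+\frac{\mathcal N^2}4.\tag{16}$$

The derivatives of $r$ with respect to $u$, $v$, and $\ell\zeta$ are $-\alpha e^{\mathrm i\phi}$, $1$, and $-\mathrm i\pi\alpha e^{\mathrm i\phi}u/(J\ell)$. By (6), on $\mathcal U_k$ we have $\|\mathsf Dr\|=O(1)$ and $\|\mathsf Dr(X')-\mathsf Dr(X)\|=O(\mathcal N/\sqrt{\mu_0})$. Also $\kappa|r|=O(\sqrt{\kappa\mu_0})$ and $\mu_0,\rho\le\kappa$. Therefore
$$\|\nabla h_k(X')-\nabla h_k(X)\|^2=O\big(\kappa^2|r'-r|^2+\kappa\mathcal N^2\big).$$
Comparing with (16) proves (7). ∎

## Appendix C. Proof of Theorem 3

**Proof of Lemma 6.** We track the averaged iterate, as in Stich (2019). Condition on the past and drop the index $t$. Write $f^i=\gamma F_m^i$ and
$$\bar x^+=\bar x-\bar g-\xi,\qquad \bar g=\frac1N\sum_i\nabla f^i(x^i),\qquad \Delta^2=\frac1N\sum_i\|x^i-\bar x\|^2 .$$
The noise $\xi$ has mean zero and second moment at most $\gamma^2\sigma^2/N$.

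Let $w_i=\nabla f^i(x^i)-\nabla f^i(y)$ and $e_i=\langle w_i,x^i-y\rangle$, with means $\bar w$ and $\bar e$. Cocoercivity gives $\|w_i\|^2\le\lambda e_i$, and hence $2\langle w_i,x^i-\bar x\rangle\le e_i+\lambda\|x^i-\bar x\|^2$. Expanding the square,
$$\|\bar x-y-\bar w\|^2\le\|\bar x-y\|^2-\bar e/2+\lambda\Delta^2 .$$
Use $\bar e\ge\gamma\mu\|\bar x-y\|^2$, add the variance of $\xi$, and take expectations. This gives (8).

Convexity and smoothness at each $x^i$ give
$$f(\bar x^+)-f(y)\le\langle\bar g,\bar x^+-y\rangle+\frac\lambda2\big(\|\bar g+\xi\|^2+\Delta^2\big).$$
On the other hand,
$$\tfrac12\mathbb E\big[\|\bar x-y\|^2-\|\bar x^+-y\|^2\big]=\langle\bar g,\bar x-y\rangle-\tfrac12\|\bar g\|^2-\tfrac12\mathbb E\|\xi\|^2 .$$
Subtracting and taking expectations gives (9). ∎

**Proof of Lemma 7.** Fix a block of the last cycle. Let $w_0,\dots,w_K$ be its actual iterates, and let $y_0,\dots,y_K$ be the noiseless ones, with steps $g_k$. Put $Q=\sum_kk\|g_k\|^2$. Since gradient norms do not increase, $k\|g_k\|\le\sqrt{2Q}$ and $\|\nabla f(y_K)\|\le\|g_K\|$. Smoothness and $\sqrt{2Q}\,s\le Q/8+4s^2$ give
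$$K\,\mathbb E[f(w_K)-f(y_K)]\le\mathbb EQ/8+(4+\lambda K/2)r^2.\tag{17}$$
We also claim that
$$K\,\mathbb E[f(w_K)-f(y_K)]\le\mathbb EQ/8+64r^2+KH_K\gamma\nu.\tag{18}$$

For $K<64$, this follows from (17). Otherwise, let $k=\lfloor K/32\rfloor\ge K/64$, and use the suffix argument of Shamir and Zhang (2013). Let $S_j$ be the mean of $\mathbb Ef$ over the last $j$ iterates. Summing (9) with comparator $w_{K-j}$ gives $S_j\le\mathbb Ef(w_{K-j})+\gamma\nu$. Hence $S_j\le S_{j+1}+\gamma\nu/(j+1)$. Bounding $S_k$ by (9) with comparator $y_K$, we get
$$\mathbb E[f(w_K)-f(y_K)]\le\frac{\mathbb E\|w_{K-k}-y_K\|^2}{2k}+H_K\gamma\nu .$$
Moreover, $\|y_{K-k}-y_K\|\le k\sqrt{2Q}/(K-k)$. So $K$ times the first term on the right is at most
$$\frac Kkr^2+\frac{2Kk}{(K-k)^2}\mathbb EQ\le64r^2+\mathbb EQ/8 .$$
This proves (18). Sum (17) or (18) over the blocks and apply (3). ∎

**Proof of Lemma 8.** We restart a noiseless trajectory at a few times and compare consecutive restarts.

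*Restarts.* Let $b=8c_1^2\Lambda^4$, where $c_1\ge1$ is the absolute constant in (19) below. Put $t_0=C$ and $t_{i+1}=\lceil t_i/b\rceil$, stopping at the first $t_p=1$. Then $p\Gamma\le\Lambda$.

Orbit $i$ starts at $\bar x_{T-t_iP}$ and runs for $t_i$ noiseless cycles. Let $D_i$ be the diameter of its cycle endpoints, including its start. Let $y^i$ be the start of its last cycle, and let $q_i=|g(y^i)|$. Thus $y^p=\bar x_{T-P}$.

For $i<p$, let $r_i$ be the distance between orbits $i$ and $i+1$ when the latter starts. Let $V_i$ be the length of the next cycle displacement of orbit $i$ at that moment. Set
$$V_p=\|Ay^p\|,\qquad U_i=V_i\sqrt{t_i},\qquad \bar r=\max_{i<p}\frac{r_i}{\sqrt{t_i}},$$
with $\bar r=0$ if $p=0$.

By (8), $\mathbb Er_i^2\le t_iP\gamma\nu$, so $\mathbb E\bar r^2\le\Lambda P\gamma\nu$. Again by (8), the deterministic orbit $0$ lies in the ball of radius $B_0=B+\sqrt{T\gamma\nu}$. For a constant $a\ge1$ chosen later, define
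$$Y=\max_iq_i+a\left(\Lambda^7\bar r+\frac{\Lambda B_0}{\sqrt C}\right).$$
The following estimates hold on every sample path, with constants independent of $a$.

*Speeds.* For $i<p$, apply Lemma 3 at $c=t_i-t_{i+1}$. Since $c+1\ge t_i/2$,
$$U_i\le c_1\big(\Lambda^2D_i/\sqrt{t_i}+\Lambda q_i\big).\tag{19}$$
Nonexpansiveness gives $D_{i+1}\le2r_i+t_{i+1}V_i$. If $i+1<p$, then $t_i/b\le t_{i+1}\le2t_i/b$, so
$$D_{i+1}/\sqrt{t_{i+1}}\le2\sqrt b\,\bar r+\sqrt{2/b}\,U_i .$$
By (19) and the choice of $b$, we get $U_{i+1}\le U_i/2+O(\Lambda^4\bar r+\Lambda q_{i+1})$. We also have $D_0\le2B_0$ and $U_p\le\sqrt\Gamma q_p$. It follows that $U_i=O(\Lambda Y)$ for every $i$.

*Comparison.* We have $\|y^i-y^{i+1}\|\le r_i$ and $\|Ay^i\|\le V_i$. Since $t_{i+1}\ge t_i/b$,
$$r_i(V_i+V_{i+1})\le\bar r\,(U_i+\sqrt b\,U_{i+1})=O(\Lambda^3\bar rY)=O\!\left(\frac{Y^2}{a\Lambda^4}\right).$$
By (5) and Lemma 2,
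$$|g(y^{i+1})-g(y^i)|=O\big(a^{-1/4}Y/\Lambda\big).$$
Sum over $i$, using (4) and $p\Gamma\le\Lambda$. This gives
$$\max_iq_i\le q_p+O(a^{-1/4})Y,\qquad \Phi(y^p)\le\Phi(y^0)+O(a^{-1/4})Y^2 .$$
By (3), $\Phi(y^0)\le2B_0U_0/\sqrt C=O(Y^2/a)$.

Now fix $a$ to be a sufficiently large absolute constant. Then $\Phi(y^p)\le Y^2/64$ and $Y\le2q_p+2a(\Lambda^7\bar r+\Lambda B_0/\sqrt C)$. Hence
$$\Phi(y^p)-\frac{q_p^2}8\le O\!\left(\Lambda^{14}\bar r^2+\frac{\Lambda^2B_0^2}C\right).$$
Take expectations and use $B_0^2/C\le2B^2/C+2P\gamma\nu$. ∎
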